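# Minimax Regret of Targeted Advertising with Low-Rank Context Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much a marketer must lose while learning whom to target on a social network. In the model of Idé et al. (2022), activation probabilities are given by a rank-$R$ tensor acting on $D$ feature vectors of dimension $d$, and $K$ of the $|\mathcal V|$ users are seeded in each of $T$ rounds. Their regret bound has order $K|\mathcal V|D^2R^2d\sqrt T\ln T$. Using the same black-box seed selector, we reduce the leading term to
$$\sqrt{|\mathcal V|\min\{Kd,|\mathcal V|\}\;DRd\;T\ln T}.$$
We prove a matching lower bound for adaptively chosen products when $D\ge4$, $2\le R\le d$, $d\ge8$ and $K\le|\mathcal V|/4$. This determines the long-horizon minimax regret up to an absolute constant, including its logarithm. The optimal algorithm takes exponential time. We also give a polynomial-time variant for fixed $D$ and an extension to multi-hop cascades.

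## 1 Introduction

An advertiser on a social network can make offers to only a few users at a time, and relies on them to pass the message on. When campaigns are repeated, the responses to one campaign can guide the choice of seed users for the next. This is the problem of online influence maximization (IM).

The unknown quantity is the ***activation probability*** of each edge. It depends on the two users and also on the product and the campaign strategy. Idé et al. (2022) capture these interactions with a tensor of low canonical polyadic (CP) rank. They propose a contextual bandit algorithm, `TensorUCB`, whose regret bound is linear in the number of users and in the budget, and quadratic in the order and rank of the tensor.

Two later approaches apply to this model. *Linear* combinatorial bandits scale well with the network, but pay for all $d^D$ entries of the tensor. *Regression-based* combinatorial bandits pay only for its $DRd$ parameters, but scale poorly with the network and are designed for additive rewards.

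Our algorithm, `TensorMix`, has both advantages. It rests on two observations. *First*, the edges entering one user form a linear model of dimension at most $d$, and at most $K$ of them are observed per round. Exploration can therefore be balanced separately for each target user. *Second*, once all plausible tensors nearly agree on an edge, its response can be used at full statistical efficiency, even though it arrives in a large batch.

The resulting rate is optimal. In our lower bound, each product is chosen so that the responses reveal almost nothing about which users are influential. The learner must then spread its budget over order $\min\{d,|\mathcal V|/K\}$ types of users while it estimates order $DRd$ parameters.

## 2 Related work

Earlier work falls into three groups.

**Bandit-based IM.** Wen et al. (2017) analyzed independent cascades (Kempe et al., 2003) with linear edge features, and Wang and Chen (2017) introduced a smoothness condition weighted by triggering probabilities. For $p$-dimensional linear features and at most $N$ observations per round, Takemura et al. (2021) and X. Liu et al. (2023) obtain regret $\tilde O(p\sqrt{NT})$. For a vectorized tensor, $p=d^D$. The closest work is Idé et al. (2022), whose model we adopt. Their theorem takes a variational predictive distribution as given. We use neither that distribution nor their theorem.

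**Tensor bandits.** Shi et al. (2023), Yi et al. (2023) and Z. Liu et al. (2026) exploit low rank when one arm is chosen per round and the arms permit suitable exploration. Here the learner has no control over $D-2$ of the modes. For linear models, Lattimore (2023) and Jin (2026) showed that adaptive contexts make learning harder. Jin's lower bound is $A^{1/4}\sqrt{pT}$ for $A\le p$ arms, whereas CP models will force a factor $A^{1/2}$. Our use of geometrically growing contexts to gain $\sqrt{\ln T}$ follows Li et al. (2019).

**Regression-based bandits.** Foster and Rakhlin (2020) reduced contextual bandits to online regression, and Foster et al. (2020) treated linearly structured actions. Qin and Zhang (2026) obtain $\tilde O(\sqrt{NAT\ln|\mathcal F|})$ for additive semi-bandits with $A$ base arms and model class $\mathcal F$, allowing dependent responses. Yin et al. (2026) give a first-order version.

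We borrow two ideas from this line. Simulating a sequence of actions with squared-norm bonuses is due to Xu and Zeevi (2020). Separating observations by the disagreement within a confidence set is due to Jia et al. (2024), who used it for variance-dependent bounds.

## 3 Problem Setting

An online IM method has three components:

- an estimator of the user responses (Sec. 4);
- a rule that converts estimates into activation probabilities (Sec. 5);
- a seed selector, which we treat as a black box.

### 3.1 Data model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with at least one edge. A seed set $S$ consists of $K$ users, and $\mathcal E(S)$ is the set of edges leaving them. Put $N=\max_S|\mathcal E(S)|\le K|\mathcal V|$.

User $i$ has a feature vector $x_i$. Round $t$ begins with product and campaign features $\phi_{t,3},\dots,\phi_{t,D}$, which may depend arbitrarily on the past. After padding with zeros, all features lie in the unit ball of $\mathbb R^d$. For an edge $e=(i,j)$, let
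$$\mathcal X_{t,e}=x_i\circ x_j\circ\phi_{t,3}\circ\cdots\circ\phi_{t,D},\qquad u^*_{t,e}=(\mathcal W^*,\mathcal X_{t,e}),\qquad \mathcal W^*=\sum_{r=1}^R w^{1,r}\circ\cdots\circ w^{D,r}.$$
Here $\circ$ is the outer product and $(\cdot,\cdot)$ is the entrywise inner product. We assume $|u^*_{t,e}|\le1$ and $\|w^{l,r}\|\le L$ for a known $L\ge1$. The true activation probabilities $\mathsf P_t^*$ have entries $p^*_{t,e}=\mathrm{proj}(u^*_{t,e})$, where $\mathrm{proj}:\mathbb R\to[0,1]$ is known, nondecreasing and 1-Lipschitz.

After choosing $S_t$, the learner observes $y_{t,e}=u^*_{t,e}+\xi_{t,e}$ for $e\in O_t=\mathcal E(S_t)$. Listing the responses in sequence, we assume that each noise term is centered and $\sigma$-sub-Gaussian given everything before it, with $0<\sigma\le1$ known. This covers Gaussian responses with a sigmoid link. It also covers *binary responses*, by which we mean independent Bernoulli variables with means $p^*_{t,e}=u^*_{t,e}$. In that case $\sigma=1/2$ and proj clips to $[0,1]$.

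### 3.2 Seed selection problem

Let $f(S,\mathsf P)$ be the expected reward of $S$ under probabilities $\mathsf P$. The possibly randomized subroutine `ORACLE` satisfies
$$\mathbb E f(\mathtt{ORACLE}(\mathsf P),\mathsf P)\ge\eta\max_S f(S,\mathsf P),\qquad 0<\eta\le1.$$
We write $\mathbb E_t$ for expectation given the past and the features of round $t$. Fix a failure probability $\delta\in(0,1]$.

**Table 1. Main derived quantities.**

| Symbol | Definition | Role |
|---|---|---|
| $\iota$ | $\ln\big(120DRL^DNT/(\sigma\delta)\big)$ | logarithmic factor |
| $\Lambda$ | $DRd\,\iota$ | cost of estimation |
| $\Gamma$ | $\min\{\lvert\mathcal E\rvert,\ K\lvert\mathcal V\rvert d,\ Nd^2\}$ | cost of exploration |
| $\epsilon$ | $\sigma/(8NT)$ | discretization error |
| $\tau$ | a parameter, at least $\epsilon$ | agreement threshold |
| $\bar\sigma^2$ | $\sigma^2+N\tau^2$ | effective noise level |

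## 4 Online tensor regression

### 4.1 Confidence set

Choose each of the $DR$ factors from an $\epsilon/(DRL^{D-1})$-net of the ball of radius $L$. The resulting family $\mathcal F$ has at most $(3DRL^D/\epsilon)^{DRd}$ tensors, so $\ln(5|\mathcal F|/\delta)\le\Lambda$. Replacing factors one at a time shows that some $\mathcal W^\circ\in\mathcal F$ is within Frobenius distance $\epsilon$ of $\mathcal W^*$.

Let $\mathcal L_t(\mathcal W)$ be the total squared error of $\mathcal W$ on all responses through round $t$. Starting from $\mathcal F_0=\mathcal F$, define
$$\mathcal F_t=\Big\{\mathcal W\in\mathcal F_{t-1}:\ \mathcal L_{t-1}(\mathcal W)\le\min_{\mathcal F}\mathcal L_{t-1}+10\sigma^2\Lambda,\ \ \max_e|(\mathcal W,\mathcal X_{t,e})|\le2\Big\}.$$
The width of an edge is
$$c_{t,e}=\max_{\mathcal W,\mathcal W'\in\mathcal F_t}(\mathcal W-\mathcal W',\mathcal X_{t,e})\le4.$$
Call $e$ *fine* in round $t$ if $c_{t,e}\le\tau$, and *coarse* otherwise.

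### 4.2 Aggregation and online updates

Let $\mathcal L^{\rm f}_t$ be the squared error on those responses whose edges were fine when observed. We predict by exponential weighting:
$$\rho_t(\mathcal W)\propto\exp\Big(-\frac{\mathcal L^{\rm f}_{t-1}(\mathcal W)}{8\bar\sigma^2}\Big)\ \text{ on }\mathcal F_t,\qquad \hat{\mathcal W}_t=\sum_{\mathcal W}\rho_t(\mathcal W)\mathcal W,\qquad \hat u_{t,e}=(\hat{\mathcal W}_t,\mathcal X_{t,e}).$$
If $\mathcal F_t$ is empty, set the estimates and widths to zero. A batch of $N$ responses would normally require a learning rate of order $1/N$. With $\tau=\sigma/\sqrt N$, restricting to fine edges permits a rate of order $1/\sigma^2$.

### 4.3 A ridge variant

Regard tensors as vectors in $\mathbb R^{d^D}$, put $\lambda=\sigma^2/(RL^D)^2$, and let
$$\mathsf G_t=\lambda\mathsf I+\sum_{s<t}\sum_{e\in O_s}\mathcal X_{s,e}\mathcal X_{s,e}^\top .$$
Since $\|\mathcal X_{s,e}\|\le1$,
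$$\ln\det(\mathsf G_{T+1}/\lambda)\le d^D\ln(1+NT/\lambda)\le2d^D\iota.\tag{1}$$
The *ridge variant* replaces $\Lambda$ by $d^D\iota$ and uses
$$\hat{\mathcal W}_t=\mathsf G_t^{-1}\sum_{s<t}\sum_{e\in O_s}y_{s,e}\mathcal X_{s,e},\qquad c_{t,e}=3\sigma\sqrt{d^D\iota}\,\|\mathcal X_{t,e}\|_{\mathsf G_t^{-1}}.$$

## 5 The TensorMix Algorithm

### 5.1 Edge blocks

For $e=(i,j)$, put $\psi_e=x_i\otimes x_j$. Within a round, the prediction of any tensor is linear in $\psi_e$. Partition $\mathcal E$ into blocks, and for a block $b$ let
$$k_b=\max_S|b\cap\mathcal E(S)|,\qquad r_b=\dim\operatorname{span}\{\psi_e:e\in b\}.$$
Singleton blocks give $\sum_bk_br_b\le|\mathcal E|$, and a single block gives at most $Nd^2$. Grouping edges by their target gives $k_b\le K$ and $r_b\le d$. We fix one of these three partitions for which $\sum_bk_br_b\le\Gamma$.

### 5.2 Exploration bonus

In each round, the algorithm makes $M$ trial calls to `ORACLE` and then plays one of the answers at random. Each call rewards directions that recent answers have neglected. Set
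$$\gamma=\sqrt{\frac{\Gamma T}{\bar\sigma^2\Lambda}},\qquad \mu=\frac1{|\mathcal E|T},\qquad \alpha=\frac\mu2,\qquad M=\Big\lceil\frac{\ln(1+1/\mu)}\alpha\Big\rceil.$$
Let $\mathsf H_b=\sum_{e\in b\text{ fine}}\psi_e\psi_e^\top$. For the matrices $\mathsf V_b^m$ defined below, inverses and determinants are taken on the range of $\mathsf H_b$. The bonus at call $m$ is
$$\mathtt{UCB}^m_e=\begin{cases}\min\big\{2\tau,\ \frac{k_b}{\gamma}\psi_e^\top(\mathsf V_b^m)^{-1}\psi_e\big\},&e\in b\text{ fine},\\[2pt] 2c_{t,e},&e\text{ coarse}.\end{cases}$$

### 5.3 Algorithm summary

**Algorithm 1 (`TensorMix`, round $t$).**

1. Receive the features. Compute $\hat u_{t,e}$ and $c_{t,e}$, and set $\mathsf V_b^1=\mu\mathsf H_b$.
2. For $m=1,\dots,M$:
   - Set $p^m_e=\mathrm{proj}(\hat u_{t,e}+\mathtt{UCB}^m_e)$ and $S^m=\mathtt{ORACLE}(\mathsf P^m)$.
   - Set $\mathsf A_b^m=\sum_{e\in b\cap\mathcal E(S^m)\text{ fine}}\psi_e\psi_e^\top$.
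   - Set $\mathsf V_b^{m+1}=(1-\alpha)\mathsf V_b^m+\alpha(\mu\mathsf H_b+\mathsf A_b^m)$.
3. Draw $m$ uniformly from $\{1,\dots,M\}$, play $S_t=S^m$, and record the responses.

Each round uses $\tilde O(|\mathcal E|T)$ oracle calls. Enumerating $\mathcal F$ takes exponential time, while the ridge variant needs a number of operations polynomial in $|\mathcal V|$, $T$ and $d^D$.

## 6 Regret analysis

We use the scaled regret of Wen et al. (2017):
$$R_T^\eta=\sum_{t=1}^T\Big[\max_Sf(S,\mathsf P_t^*)-\frac1\eta\mathbb E_tf(S_t,\mathsf P_t^*)\Big].$$
The formula printed by Idé et al. applies $1/\eta$ to both terms and compares with the oracle's output at $\mathsf P^*_t$. It equals $\mathbb ER_T^1$ when $\eta=1$. It is always at most $\mathbb ER_T^1/\eta$, so our bounds also cover that formula if Algorithm 1 uses an exact maximizer.

We make the same two assumptions on the reward as they do.

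- **(A1) Bounded smoothness.** $|f(S,\mathsf P)-f(S,\mathsf P')|\le B\sum_{e\in\mathcal E(S)}|p_e-p'_e|$.
- **(A2) Monotonicity.** $f(S,\mathsf P)$ is nondecreasing in each $p_e$.

All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

**Theorem 1 (upper bounds).** *Assume the data model, (A1) and (A2).*

*(i) With $\tau=4$, with probability at least $1-\delta$,*
$$R_T^\eta\le\frac{116B}{\eta}\sqrt{N\Gamma\Lambda T}\ \le\ \frac{116B}\eta K|\mathcal V|d\sqrt{DRT\iota}.$$

*(ii) With $\tau=\sigma/\sqrt N$, with probability at least $1-\delta$,*
$$R_T^\eta\le\frac{40B\sigma}{\eta}\sqrt{\Gamma\Lambda T}+O\Big(\frac B\eta\big(N+\sigma\sqrt N\Lambda\big)d^D\iota\Big).$$

*(iii) With $\tau=\sigma/\sqrt N$ and $\delta=1/T$, the ridge variant satisfies the bound in (ii) in expectation, with $\Lambda=d^D\iota$.*

The second term in (ii) is only polylogarithmic in $T$. The next theorem shows that the first term is necessary, and that some additional term is necessary at short horizons.

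**Theorem 2 (lower bounds).** *Let $D\ge3$, $R\ge2$, $d\ge8$, $L\ge2$ and $K\le|\mathcal V|/4$. Put $\bar R=\min\{R,d\}$ if $D\ge4$, and $\bar R=1$ if $D=3$. In each case below, every learner incurs the stated regret on some instance with binary responses satisfying (A1) and (A2).*

*(i) If $T\ge(Dd)^{40}$, then*
$$\mathbb ER_T^1=\Omega\Big(B\sqrt{|\mathcal V|\min\{Kd,|\mathcal V|\}\,D\bar Rd\,T\ln T}\Big).$$

*(ii) If $T\le(d-1)^{2(D-2)}$, then $\mathbb ER_T^1\ge B|\mathcal V|\lfloor\sqrt T\rfloor/8$.*

**Corollary (minimax regret).** *Under the conditions of Theorem 2, suppose $D\ge4$ and $R\le d$. For all sufficiently large $T$, the minimax expected regret with binary responses and $\eta=1$ is*
$$\Theta\Big(B\sqrt{|\mathcal V|\min\{Kd,|\mathcal V|\}\,DRd\,T\ln T}\Big).$$

To obtain the upper bound, take $\delta=1/T$ in Theorem 1(ii). We have $\Gamma\le|\mathcal V|\min\{Kd,|\mathcal V|\}$ and, for large $T$, $\iota\le3\ln T$. The failure event contributes at most $2BN$ (Appendix B.1).

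Table 2 compares these rates with earlier ones. For Idé et al., we substitute the smallest confidence parameter that their theorem allows.

**Table 2. Leading coefficient of $B\sqrt T/\eta$ on worst-case graphs, for $Kd\le|\mathcal V|$ and constant $\sigma$. Logarithms, including $\iota$, are omitted.**

| Result | Coefficient | Reward |
|---|---|---|
| Idé et al. (2022) | $K\lvert\mathcal V\rvert D^2R^2d$ | general |
| X. Liu et al. (2023), vectorized | $\sqrt{K\lvert\mathcal V\rvert}\,d^D$ | general |
| Foster et al. (2020), with a net | $K\lvert\mathcal V\rvert\sqrt{DRd^3}$ | additive |
| Qin and Zhang (2026), with a net | $\sqrt{K\lvert\mathcal V\rvert^3DRd}$ | additive |
| Theorem 1(i), no additive term | $K\lvert\mathcal V\rvert\sqrt{DR}\,d$ | general |
| Theorem 1(iii), ridge variant | $\sqrt{K\lvert\mathcal V\rvert}\,d^{(D+1)/2}$ | general |
| **Theorem 1(ii)** | $\sqrt{K\lvert\mathcal V\rvert DR}\,d$ | general |

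At long horizons, the gain over Idé et al. is at least of order $\sqrt{K|\mathcal V|\ln T}\,(DR)^{3/2}$. Part (i) gains $(DR)^{3/2}$ at every horizon, up to logarithms. That gain becomes $DR^{3/2}$ if one counts the term $D\ln L$ inside $\iota$.

Assumption (A1) excludes propagation beyond the seeds' neighbors. The method extends to full cascades when they are observed.

**Theorem 3 (multi-hop cascades).** *Let the responses be binary, let $f$ be the independent cascade spread, and let $O_t$ consist of the edges leaving all activated users. Put $N=|\mathcal E|$. With probability at least $1-\delta$, the modification of Algorithm 1 in Appendix B.4 satisfies*
$$R_T^\eta=O\Big(\frac{|\mathcal V|}\eta\Big[\sqrt{|\mathcal E|\Lambda T}+|\mathcal E|\Lambda d^D\iota\,T^{1/4}\Big]\Big).$$

The corresponding bound of X. Liu et al. (2023) is $\tilde O(d^D|\mathcal V|\sqrt{|\mathcal E|T}/\eta)$. Theorem 3 replaces $d^D$ by $\sqrt{DRd}$ in the leading term.

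Appendices A and B prove the upper bounds, and Appendix C proves the lower bounds.

## 7 Concluding remarks

We have determined the long-horizon minimax regret of tensor-based targeted advertising when $D\ge4$ and $R\le d$. Several questions remain open. For $D=3$ our upper and lower bounds differ by a factor $\sqrt R$, and for $D\ge4$ with $R>d$ they differ by $\sqrt{R/d}$. Theorem 2(i) uses products that react to past responses, so independent products may allow a smaller rate. We do not know whether the optimal rate is attainable in polynomial time, and we do not claim that Theorem 3 is tight.

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Foster, D. J., Gentile, C., Mohri, M., and Zimmert, J. (2020). Adapting to misspecification in contextual bandits. *NeurIPS*.
- Foster, D. J. and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.
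- Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1.
- Idé, T., Murugesan, K., Bouneffouf, D., and Abe, N. (2022). Targeted advertising on social networks using online variational tensor regression. arXiv:2208.10627.
- Jia, Z., Qian, J., Rakhlin, A., and Wei, C.-Y. (2024). How does variance shape the regret in contextual bandits? arXiv:2410.12713.
- Jin, T. (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
- Kempe, D., Kleinberg, J., and Tardos, É. (2003). Maximizing the spread of influence through a social network. *KDD*.
- Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.
- Li, Y., Wang, Y., and Zhou, Y. (2019). Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*.
- Liu, X., Zuo, J., Wang, S., Lui, J. C. S., Hajiesmaili, M., Wierman, A., and Chen, W. (2023). Contextual combinatorial bandits with probabilistically triggered arms. *ICML*.
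- Liu, Z., Kang, Y., and Lee, T. C. M. (2026). Low-rank single-index bandits with unknown links: From matrices to tensors. arXiv:2609.33025.
- Qin, H. and Zhang, C. (2026). Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686.
- Russo, D. and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- Shi, C., Shen, C., and Sidiropoulos, N. D. (2023). On high-dimensional and low-rank tensor bandits. arXiv:2305.03884.
- Takemura, K., et al. (2021). Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions. *AAAI*.
- Wang, Q. and Chen, W. (2017). Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. *NeurIPS*.
- Wen, Z., Kveton, B., Valko, M., and Vaswani, S. (2017). Online influence maximization under independent cascade model with semi-bandit feedback. *NeurIPS*.
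- Xu, Y. and Zeevi, A. (2020). Upper counterfactual confidence bounds: A new optimism principle for contextual bandits. arXiv:2007.07876.
- Yi, Q., Yang, Y., Tang, S., Liu, J., and Wang, Y. (2023). Efficient generalized low-rank tensor contextual bandits. arXiv:2311.01771.
- Yin, M., Qin, H., and Zhang, C. (2026). Efficient first-order contextual bandits with large action spaces. arXiv:2612.34157.

# Appendix

## A Derivation of the estimation bounds

Define the expected errors on fine and coarse edges by
$$Q_t=\mathbb E_t\sum_{e\in O_t\text{ fine}}(\hat u_{t,e}-u^*_{t,e})^2,\qquad C_t=\mathbb E_t\sum_{e\in O_t\text{ coarse}}\min\{1,c_{t,e}\}.$$
The next lemma requires of the feedback only that $|O_t|\le N$ and that each edge is selected before its response is revealed. It therefore also applies to cascades. The confidence-set step is the least-squares argument of Russo and Van Roy (2013).

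**Lemma 1.** *With probability at least $1-\delta$:*

*(a) $|\hat u_{t,e}-u^*_{t,e}|\le c_{t,e}+\epsilon$ for all $t,e$;*

*(b) $\sum_tQ_t\le35\bar\sigma^2\Lambda$;*

*(c) $\sum_tC_t\le10(N+164\sigma^2\Lambda/\tau)d^D\iota$.*

*(Proof)* **(a)** Fix $\mathcal W$, and write $g=(\mathcal W-\mathcal W^*,\mathcal X)$ for its error on an observation. Along any predictably selected sequence of observations, and for any $v\ge\sigma^2$,
$$\exp\Big(\pm\frac{\sum g\xi}{2v}-\frac{\sum g^2}{8v}\Big)\tag{A.1}$$
is a supermartingale. Let $\ell_t(\mathcal W)=\mathcal L_t(\mathcal W)-\mathcal L_t(\mathcal W^*)=\sum(g^2-2g\xi)$, and define $\ell_t^{\rm f}$ in the same way from $\mathcal L^{\rm f}_t$.

By Ville's inequality with $v=\sigma^2$, each bound $\pm\sum g\xi\le\frac14\sum g^2+2\sigma^2\Lambda$ holds at all times except with probability $e^{-\Lambda}$. For $\mathcal W^\circ$ we have $\sum g^2\le NT\epsilon^2\le\sigma^2$. Hence, except with probability $(|\mathcal F|+2)e^{-\Lambda}\le3\delta/5$, for all $t$ and $\mathcal W\in\mathcal F$,
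$$\ell_t(\mathcal W)\ge\tfrac12\sum g^2-4\sigma^2\Lambda,\qquad \ell_t(\mathcal W^\circ)\le6\sigma^2\Lambda,\qquad \ell^{\rm f}_t(\mathcal W^\circ)\le6\sigma^2\Lambda.\tag{A.2}$$
Since also $|(\mathcal W^\circ,\mathcal X_{t,e})|\le1+\epsilon\le2$, the tensor $\mathcal W^\circ$ belongs to every $\mathcal F_t$. This gives (a).

**(b)** Suppose $\mathcal W^\circ\in\mathcal F_t$. For $\mathcal W\in\mathcal F_t$, let $q=\sum g^2$, summed over the fine observations of round $t$. Then $q\le N(\tau+\epsilon)^2\le2\bar\sigma^2$. Let $U$ be (A.1) for these observations, with the plus sign and $v=\bar\sigma^2$. We have
$$\exp\Big(-\frac{\ell^{\rm f}_t(\mathcal W)-\ell^{\rm f}_{t-1}(\mathcal W)}{8\bar\sigma^2}\Big)=\sqrt{Ue^{-q/(8\bar\sigma^2)}}\le\frac{U+e^{-q/(8\bar\sigma^2)}}2.$$
Since $\mathbb E_tU\le1$ and $e^{-x}\le1-7x/8$ on $[0,1/4]$, the conditional mean of the left side is at most $1-\mathbb E_tq/(20\bar\sigma^2)$. By convexity, the $\rho_t$-average of $\mathbb E_tq$ is at least $Q_t$.

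Put $Z_t=\sum_{\mathcal W\in\mathcal F_t}\exp(-\ell^{\rm f}_t(\mathcal W)/(8\bar\sigma^2))$. Because the sets $\mathcal F_t$ decrease, it follows that
$$\mathbf 1\{\mathcal W^\circ\in\mathcal F_t\}\,Z_t\exp\Big(\sum_{s\le t}\frac{Q_s}{20\bar\sigma^2}\Big)$$
is a supermartingale with initial value $|\mathcal F|$. Except with probability $\delta/5$, its final value is at most $e^\Lambda$. On (A.2), $Z_T\ge e^{-3\Lambda/4}$. This gives (b).

**(c)** On (A.2), every $\mathcal W\in\mathcal F_t$ has $\ell_{t-1}(\mathcal W)\le16\sigma^2\Lambda$, so its past errors satisfy $\sum g^2\le40\sigma^2\Lambda$. Its Frobenius norm is at most $RL^D$. Any two members of $\mathcal F_t$ therefore satisfy
$$\|\mathcal W-\mathcal W'\|^2_{\mathsf G_t}\le\beta^2:=164\sigma^2\Lambda,$$
and so $c_{t,e}\le\beta\|\mathcal X_{t,e}\|_{\mathsf G_t^{-1}}$.

Let $\tilde C_t$ be the sum whose conditional mean is $C_t$, and put $h_t=\sum_{e\in O_t}\|\mathcal X_{t,e}\|^2_{\mathsf G_t^{-1}}$. Coarse edges satisfy $c_{t,e}\le c_{t,e}^2/\tau$, so
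$$\tilde C_t\le\min\{N,\beta^2h_t/\tau\}\le2(N+\beta^2/\tau)\ln(1+h_t).$$
Since $1+h_t\le\det\mathsf G_{t+1}/\det\mathsf G_t$, Eq. (1) gives
$$\sum_t\tilde C_t\le4(N+\beta^2/\tau)d^D\iota.\tag{A.3}$$
Finally, $0\le\tilde C_t\le N$ implies $\mathbb E_te^{-\tilde C_t/N}\le e^{-C_t/(2N)}$. Markov's inequality then gives $\sum_tC_t\le2\sum_t\tilde C_t+2N\ln(5/\delta)$ except with probability $\delta/5$. This proves (c). ∎

## B Derivation of the regret bounds

### B.1 From regret to bonuses

Fix a round in which Lemma 1(a) holds, and drop $t$ from the edge quantities. Let $S^*$ be optimal, and let $\mathrm{reg}_t$ be this round's term in $R_T^\eta$. Write $g_e=\hat u_e-u_e^*=\theta^\top\psi_e$, where $\theta$ is the contraction of $\hat{\mathcal W}_t-\mathcal W^*$ with $\phi_{t,3},\dots,\phi_{t,D}$. Put
$$J^m=\sum_b\theta^\top\mathsf V_b^m\theta,\qquad a_e^m=\begin{cases}\mathtt{UCB}^m_e,&e\text{ fine},\\ 2\min\{1,c_e\},&e\text{ coarse}.\end{cases}$$

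A coarse edge satisfies $|g_e|\le2c_e=\mathtt{UCB}_e^m$. A fine edge $e\in b$ satisfies both $|g_e|\le2\tau$ and $|g_e|\le\|\psi_e\|_{(\mathsf V_b^m)^{-1}}\|\theta\|_{\mathsf V_b^m}$. The arithmetic–geometric mean inequality therefore gives
$$|g_e|\le\mathtt{UCB}_e^m+\frac{\gamma}{4k_b}\theta^\top\mathsf V_b^m\theta.\tag{B.1}$$
Since proj is nondecreasing, 1-Lipschitz and $[0,1]$-valued, every edge set $O$ with $|O\cap b|\le k_b$ for all $b$ satisfies
$$\sum_{e\in O}(p_e^*-p_e^m)_+\le\frac\gamma4J^m,\qquad \sum_{e\in O}|p_e^m-p_e^*|\le2\sum_{e\in O}a_e^m+\frac\gamma4J^m.\tag{B.2}$$

Apply (A1) to $\mathsf P^*$ and the entrywise minimum of $\mathsf P^*$ and $\mathsf P^m$, and then apply (A2). The first part of (B.2) yields
$$f(S^*,\mathsf P^*)\le f(S^*,\mathsf P^m)+\frac{B\gamma}4J^m.$$
The oracle gives $\mathbb E_tf(S^*,\mathsf P^m)\le\mathbb E_tf(S^m,\mathsf P^m)/\eta$. The second part of (B.2), with (A1), bounds $f(S^m,\mathsf P^m)-f(S^m,\mathsf P^*)$. Averaging over $m$, we obtain
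$$\mathrm{reg}_t\le\frac{2B}\eta Y_t,\qquad Y_t=\frac1M\sum_{m=1}^M\mathbb E_t\Big[\sum_{e\in\mathcal E(S^m)}a_e^m+\frac\gamma4J^m\Big].\tag{B.3}$$
If Lemma 1(a) fails, the same comparisons with $|p_e^m-p_e^*|\le1$ still give $\mathrm{reg}_t\le2BN/\eta$.

### B.2 Bounding the bonuses

**Lemma 2.** *For every block and every sequence of oracle answers,*
$$\frac1M\sum_{m=1}^M\mathsf V_b^m\preceq\mu\mathsf H_b+\frac1M\sum_{m=1}^M\mathsf A_b^m,\qquad \frac1M\sum_{m=1}^M\operatorname{Tr}\big[(\mathsf V_b^m)^{-1}\mathsf A_b^m\big]\le4r_b.$$

*(Proof)* Omit $b$. Since $0\preceq\mathsf A^m\preceq\mathsf H$, induction gives $\mu\mathsf H\preceq\mathsf V^m\preceq(1+\mu)\mathsf H$. Summing the updates,
$$0\preceq\mathsf V^{M+1}-\mathsf V^1=\alpha\sum_m(\mu\mathsf H+\mathsf A^m-\mathsf V^m).$$
This is the first claim.

Next, $\mathsf V^{m+1}\succeq(1-\alpha)(\mathsf V^m+\alpha\mathsf A^m)$, and the eigenvalues of $\alpha(\mathsf V^m)^{-1}\mathsf A^m$ lie in $[0,1/2]$. On that interval, $\ln(1+x)\ge3x/4$ and $\ln(1-x)\ge-2x$. Thus
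$$\ln\det\mathsf V^{m+1}-\ln\det\mathsf V^m\ge-2\alpha r+\tfrac34\alpha\operatorname{Tr}\big[(\mathsf V^m)^{-1}\mathsf A^m\big].$$
The left sides sum to at most $r\ln(1+1/\mu)\le\alpha Mr$, which gives the second claim. ∎

By the second claim, the bonuses of the selected fine edges total at most $4\Gamma/\gamma$ on average over $m$. By the first,
$$\frac1M\sum_m\mathbb E_tJ^m\le Q_t+\mu\sum_{e\text{ fine}}g_e^2\le Q_t+\frac{4\tau^2}T.$$
Consequently,
$$Y_t\le\bar Y_t:=\frac{4\Gamma}\gamma+\frac\gamma4\Big(Q_t+\frac{4\tau^2}T\Big)+2C_t.\tag{B.4}$$
Lemma 1(b), the inequality $\tau^2\le\bar\sigma^2\Lambda$ and the choice of $\gamma$ give
$$\sum_t\bar Y_t\le14\bar\sigma\sqrt{\Gamma\Lambda T}+2\sum_tC_t.\tag{B.5}$$

If $\tau=4$, no edge is coarse and $\bar\sigma^2\le17N$. Together with (B.3), this proves Theorem 1(i). If $\tau=\sigma/\sqrt N$, then $\bar\sigma^2=2\sigma^2$, and Lemma 1(c) proves Theorem 1(ii). ∎

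### B.3 The ridge variant

Theorem 2 of Abbasi-Yadkori et al. (2011) states that, for predictable regressors and conditionally $\sigma$-sub-Gaussian noise, with probability at least $1-\delta$ and for all $t$,
$$\|\hat{\mathcal W}_t-\mathcal W^*\|_{\mathsf G_t}\le\sigma\sqrt{\ln\det(\mathsf G_t/\lambda)+2\ln(1/\delta)}+\sqrt\lambda\,\|\mathcal W^*\|.$$
By (1), the right side is at most $3\sigma\sqrt\Lambda$, where now $\Lambda=d^D\iota$. Hence Lemma 1(a) holds on this event. By the definition of the widths, (A.3) always holds with $\beta=3\sigma\sqrt\Lambda$, and so it bounds $\mathbb E\sum_tC_t$.

It remains to bound $\mathbb E\sum_tQ_t$. Put $\Delta_t=\hat{\mathcal W}_t-\mathcal W^*$, and let $\mathsf X$ have rows $\mathcal X_{t,e}$ for $e\in O_t$. Let $g=\mathsf X\Delta_t$ and $\Sigma=\mathsf I+\mathsf X\mathsf G_t^{-1}\mathsf X^\top$. Then $\mathsf G_{t+1}\Delta_{t+1}=\mathsf G_t\Delta_t+\mathsf X^\top\xi$. Given $S_t$, the noise vector $\xi$ is centered with covariance at most $\sigma^2\mathsf I$. The Woodbury identity gives
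$$\mathbb E_t\big[\|\Delta_{t+1}\|^2_{\mathsf G_{t+1}}\mid S_t\big]\le\|\Delta_t\|^2_{\mathsf G_t}-g^\top\Sigma^{-1}g+\sigma^2\operatorname{Tr}[\mathsf G_{t+1}^{-1}\mathsf X^\top\mathsf X].$$
The trace is at most $\ln\det\mathsf G_{t+1}-\ln\det\mathsf G_t$.

Fine edges satisfy $\|\mathcal X_{t,e}\|^2_{\mathsf G_t^{-1}}\le1/N$, so their principal submatrix of $\Sigma$ is at most $2\mathsf I$. In the inequality $g^\top\Sigma^{-1}g\ge2h^\top g-h^\top\Sigma h$, take $h=g/2$ on fine edges and zero elsewhere. This gives $g^\top\Sigma^{-1}g\ge\frac12\sum_{e\in O_t\text{ fine}}g_e^2$.

Telescoping, with $\|\Delta_1\|^2_{\mathsf G_1}\le\sigma^2$ and (1), gives $\mathbb E\sum_tQ_t\le6\sigma^2\Lambda$. Thus (B.5) holds in expectation. The failure event adds at most $2BN/\eta$, which proves Theorem 1(iii). ∎

### B.4 Multi-hop cascades

Use singleton blocks, $N=\Gamma=|\mathcal E|$ and $\tau=1/(8NT^{1/4})$. In the definition of $\mathsf A_b^m$, replace $\mathcal E(S^m)$ by $\hat O^m$, the set of edges examined by a cascade from $S^m$ simulated under $\hat p_e=\mathrm{proj}(\hat u_e)$. Lemma 1 applies, with the real responses listed in breadth-first order.

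Couple the cascades from $S$ under $\mathsf P^*$ and any $\mathsf P$ by using one uniform variable per edge. Let $O(S)$ be the set of edges examined under $\mathsf P^*$. The cascades coincide unless some edge of $O(S)$ has different states in the two. The event $e\in O(S)$ is independent of the variable of $e$, so
$$\Pr(\text{the cascades differ})\le\mathbb E\sum_{e\in O(S)}|p_e-p_e^*|.\tag{B.6}$$
Thus $|f(S,\mathsf P)-f(S,\mathsf P^*)|$ is at most $|\mathcal V|$ times the right side, as in Wang and Chen (2017). The coupling also shows that $f$ is monotone.

The argument of Appendix B.1 now gives (B.3) with $B=|\mathcal V|$ and with $\mathcal E(S^m)$ replaced by $O^m=O(S^m)$. Couple $O^m$ with $\hat O^m$ as above, and let $\varrho$ be the conditional probability that they differ, averaged over $m$. Eq. (B.1) for fine edges, the bound $|\hat p_e-p_e^*|\le a_e^m$ for coarse edges, and (B.6) give $\varrho\le Y_t$.

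Lemma 2 applies to the simulated sets. Replacing $\hat O^m$ by $O^m$ changes the total fine bonus by at most $2N\tau$, and the total fine squared error by at most $4N\tau^2$. Hence
$$Y_t\le\bar Y_t+(2N\tau+\gamma N\tau^2)\varrho.$$
Since $\gamma\le2\sqrt{NT}$, the coefficient of $\varrho$ is at most $1/4+1/32$. Therefore $Y_t\le2\bar Y_t$. As $\bar\sigma\le1$, Eq. (B.5) and Lemma 1(c) prove Theorem 3. ∎

## C Derivation of the lower bounds

### C.1 The instance

Put
$$q=\lfloor d/2\rfloor,\qquad A=\min\Big\{\Big\lfloor\frac q2\Big\rfloor,\Big\lfloor\frac{|\mathcal V|}{2K}\Big\rfloor\Big\}\ge2,\qquad n=|\mathcal V|-AK\ge\frac{|\mathcal V|}2.$$
There are $A$ types of source users, with $K$ users of each type. Every source has an edge to each of the remaining $n$ users. The reward is $f(S,\mathsf P)=B\sum_{e\in\mathcal E(S)}p_e$, which satisfies (A1) and (A2).

Let $e_0,\dots,e_{d-1}$ be the standard basis, and identify $\mathbb R^q$ with the span of its last $q$ vectors. A source of type $a\in\{1,\dots,A\}$ has feature $(e_0+e_a)/\sqrt2$, and every target has feature $e_0$. Let $R'=\min\{R-1,d-1-q\}$ if $D\ge4$, and $R'=1$ if $D=3$. Define
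$$\mathcal W^*=\frac{e_0}{\sqrt2}\circ e_0\circ(\sqrt2e_0)^{\circ(D-2)}+\sum_{r=1}^{R'}\sqrt2e_{a^*}\circ e_0\circ\sqrt2(e_r+v^{3,r})\circ\cdots\circ\sqrt2(e_r+v^{D,r}).$$
The hidden type $a^*$ is uniform on $\{1,\dots,A\}$. Independently, all coordinates of the vectors $v^{l,r}\in\mathbb R^q$ are i.i.d. with density $\sqrt q\cos^2(\pi\sqrt q\,x/2)$ on $|x|\le q^{-1/2}$. This density has Fisher information $\pi^2q$. We have $\|v^{l,r}\|\le1$, so $\mathcal W^*$ has rank at most $R$ and factors of norm at most 2.

Use $H=R'(D-2)$ phases of length $T_0=\lfloor T/H\rfloor$, one for each pair $(l,r)$ with $l\ge3$ and $r\le R'$. In phase $(l,r)$, present
$$\phi_{t,l}=\frac{e_0+z_t}{\sqrt2},\qquad \phi_{t,l'}=\frac{e_0+e_r}{\sqrt2}\quad(l'\ge3,\ l'\ne l),$$
with $z_t\in\mathbb R^q$. Writing $v=v^{l,r}$, every edge from a source of type $a$ then has probability
$$\tfrac12+\mathbf 1\{a=a^*\}\,v^\top z_t.$$
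In any leftover rounds, take $z_t=0$.

To choose $z_t$, compute the $A$ posterior means $\mathbb E[v\mid\text{history},\,a^*=a]$. Let $\Pi_t$ be the orthogonal projection onto a subspace of $\mathbb R^q$ of dimension $k=q-A\ge q/2$ that is orthogonal to all of them. At step $s$ of the phase, draw $z_t$ uniformly from the sphere of squared radius $\zeta_s$ in this subspace, where
$$\nu=\frac{nK}A,\qquad \kappa=\frac{\ln T_0}{4T_0},\qquad \zeta_s=\frac{\kappa q^2}\nu(1+\kappa)^{s-1}.$$
This rule uses only the observed history. Given that history, $(z_t,S_t)$ is independent of $(a^*,v)$, so
$$\mathbb E[v^\top z_t\mid\text{history},a^*,z_t,S_t]=0.\tag{C.1}$$

We check that the probabilities are valid. Since $H\le Dd/2$, we have $T_0\ge T/(Dd)\ge T^{39/40}\ge(Dd)^{39}$. Put $\omega=4nK\zeta_{T_0}\le q^2AT_0^{-3/4}\ln T_0$. Using $\ln^2x\le9x^{1/4}$ for $x\ge1$, and $9Hq^4A^4\le Dd^9$, we obtain
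$$HT_0\,\omega^2\le9Hq^4A^2T_0^{-1/4}\le A^{-2}.\tag{C.2}$$
In particular $\omega\le1/4$. Hence $\|z_t\|\le1/4$, and all edge probabilities lie in $[1/4,3/4]$.

### C.2 The influential type remains hidden

**Lemma 3.** *The number $K_t$ of seeds of type $a^*$ in round $t$ satisfies $\mathbb EK_t\le2K/A$.*

*(Proof)* Compare the joint law of $a^*$ and the history with a reference law. The reference law uses the same learner and the same rule for $z_t$, but all responses are fair coins. Under it the history is independent of $a^*$, so $K_t$ has mean at most $K/A$.

Under the true law, condition on the history, $a^*$, $z_t$ and $S_t$. Let $g,g'$ be independent posterior draws of $v^\top z_t$. Only $nK_t$ responses can differ from fair coins. Their $\chi^2$-divergence from fair coins is
$$\mathbb E(1+4gg')^{nK_t}-1\le4nK_t\,\mathbb E[gg']+\omega^2=\omega^2.$$
Here we used $|4nK_tgg'|\le\omega$, the inequality $e^x\le1+x+x^2$ for $|x|\le1$, and (C.1).

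By the chain rule and (C.2), the total Kullback–Leibler divergence is at most $A^{-2}$. Pinsker's inequality bounds the total variation distance by $1/A$. Since $0\le K_t\le K$, the claim follows. ∎

### C.3 The coefficient vector remains uncertain

The next lemma adapts the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

**Lemma 4.** *At step $s$ of a phase, $\mathbb E\|\Pi_tv\|\ge(k-1)\sqrt{\kappa/(11\nu\zeta_s)}$.*

*(Proof)* Condition on $a^*$, the other hidden vectors, and the internal randomness of the learner and of the rule for $z_t$. The history, and hence $\Pi_t$, is then a function of the past response sequence $y$, which takes finitely many values.

Let $\varphi_y(v)$ be the prior density of $v$ times the likelihood of $y$. It is continuously differentiable and vanishes on the boundary of the cube. For $h>0$, put $F_y(v)=\Pi_tv/\sqrt{\|\Pi_tv\|^2+h}$. Then
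$$\|F_y\|\le1,\qquad \operatorname{div}F_y\ge\frac{k-1}{\sqrt{\|\Pi_tv\|^2+h}}.$$
Integrate by parts for each $y$, sum over $y$, and remove the conditioning. This gives
$$\mathbb E\frac{k-1}{\sqrt{\|\Pi_tv\|^2+h}}\le-\mathbb E\big[F_y^\top\nabla\ln\varphi_y\big]\le\sqrt I,\qquad I=\mathbb E\|\nabla\ln\varphi_y\|^2.$$

The gradient $\nabla\ln\varphi_y$ is the prior score plus one term $(y_e-p_e)z/(p_e(1-p_e))$ for each earlier response of type $a^*$ in the current phase. No other edge probability involves $v$. Given $v$, these terms are martingale differences. Since $p_e(1-p_e)\ge3/16$, Lemma 3 gives
$$I\le\pi^2q^2+\frac{16}3\cdot\frac{2nK}A\sum_{s'<s}\zeta_{s'}\le11q^2+\frac{11\nu}\kappa(\zeta_s-\zeta_1)=\frac{11\nu\zeta_s}\kappa.$$
Let $h\downarrow0$ and use $\mathbb E[1/X]\ge1/\mathbb EX$. ∎

### C.4 Long horizons

The best seed set earns $BnK\big(\frac12+(v^\top z_t)_+\big)$. The learner earns at most $Bn(K/2+K_tv^\top z_t)$, whose mean is $BnK/2$ by (C.1). Since $z_t$ is symmetric given the history and $v$, the expected regret of the round is at least $\frac12BnK\,\mathbb E|v^\top z_t|$.

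A coordinate of a uniform unit vector in $\mathbb R^k$ has mean absolute value at least $\sqrt{2/(\pi k)}$. With Lemma 4 and $k\ge q/2\ge2$, this gives
$$\mathbb E|v^\top z_t|\ge\sqrt{\frac{2\zeta_s}{\pi k}}\;\mathbb E\|\Pi_tv\|\ge\sqrt{\frac{q\kappa}{44\pi\nu}}\ge\frac1{12}\sqrt{\frac{q\kappa}\nu}.$$
Summing over the $HT_0$ rounds,
$$\mathbb ER_T^1\ge\frac{BH}{48}\sqrt{nKAq\,T_0\ln T_0}.$$
Now substitute
$$T_0\ge\frac T{2H},\quad \ln T_0\ge\frac{39}{40}\ln T,\quad H\ge\frac{D\bar R}9,\quad n\ge\frac{|\mathcal V|}2,\quad q\ge\frac d3,\quad KA\ge\frac{\min\{Kd,|\mathcal V|\}}8.$$
This gives the bound of Theorem 2(i) on average over $\mathcal W^*$, and hence for some fixed $\mathcal W^*$. ∎

### C.5 Short horizons

We hide a single rewarding context, in the spirit of the noiseless lower bound of Jia et al. (2024). Use the graph and reward of Appendix C.1 with $A=2$, but give the two source types features $e_1$ and $e_2$. For $c=(c_3,\dots,c_D)\in\{1,\dots,d-1\}^{D-2}$, let context $c$ have $\phi_l=(e_0+e_{c_l})/\sqrt2$. Fix a schedule that shows $J=\lfloor\sqrt T\rfloor$ distinct contexts at least $J$ times each. Define
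$$\mathcal W_0=\tfrac12e_1\circ e_0\circ(\sqrt2e_0)^{\circ(D-2)},\qquad \mathcal W_c=\mathcal W_0+e_2\circ e_0\circ\sqrt2e_{c_3}\circ\cdots\circ\sqrt2e_{c_D}.$$
Under $\mathcal W_0$, edges of type 1 have probability $1/2$ and edges of type 2 have probability 0. The tensor $\mathcal W_c$ differs only in giving type 2 probability 1 in context $c$.

Let $E_c$ be the event that the learner never seeds type 2 in context $c$. It has the same probability under $\mathcal W_0$ and $\mathcal W_c$. If this probability is at most $1/2$ for every scheduled $c$, the expected regret under $\mathcal W_0$ is at least $(J/2)(Bn/2)$. Otherwise it exceeds $1/2$ for some $c$, and the expected regret under $\mathcal W_c$ is at least $\frac12J\cdot BnK/2$.

In both cases the regret is at least $BnJ/4\ge B|\mathcal V|\lfloor\sqrt T\rfloor/8$. This proves Theorem 2(ii). ∎
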